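# Near-Minimax Estimation of a Lipschitz Convex Function and Its Subgradient under Every Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how accurately a Lipschitz convex function on $[0,1]^d$ and its subgradient can be recovered from $n$ observations with independent sub-Gaussian errors, when nothing is assumed about the design points. We add two constraints to penalized convex regression: a bound on the subgradients and a bound on local sums of residuals. The resulting convex program has polynomial size for fixed $d$, and it requires knowledge of either the noise level or the Lipschitz constant. We prove that, with probability at least $1-1/n$, the $L^q(Q)$ errors of the fitted function and of its subgradient are at most $C_d(\log n)^{1/2+1/q}$ times the Gaussian minimax risks for the given design. This holds at once for all finite measures $Q$, all $1\le q<\infty$, and all values of the smoothing constant. We also identify these minimax risks, up to logarithmic factors, with a two-point modulus of continuity. For random designs, we characterize the distributions under which the subgradient can be estimated consistently, uniformly over the class, and we derive rates of convergence.

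**Keywords:** convex regression, subgradient estimation, arbitrary design, minimax risk

## 1. Introduction

Suppose that a convex function $f_*$ on $[0,1]^d$ is observed through

$$Y_i=f_*(X_i)+\varepsilon_i,\qquad 1\le i\le n,$$

and that both $f_*$ and its subgradient are wanted. The subgradient is a marginal cost in production analysis and a sensitivity in the simulation of queues. In such applications the design points $X_i$ may cluster, leave gaps, or lie near a surface, and the region of interest need not be the region with the most data.

The penalized convex regression estimator solves

$$\begin{aligned}\text{Minimize}\quad&\frac1n\sum_{i=1}^n(Y_i-f_i)^2+\frac{\lambda_n}{n}\sum_{i=1}^n\|\xi_i\|^2\\ \text{Subject to}\quad&f_j\ge f_i+\xi_i^T(X_j-X_i),\quad 1\le i,j\le n.\end{aligned}\tag{1}$$

Lim (2021) proved that this estimator and its subgradient are consistent on compact subsets of the open cube, for designs that charge every open set. She left open how to choose $\lambda_n$ and what happens near the boundary. Both questions are part of a larger one. Given the design, how well can $f_*$ and its subgradient be estimated in a given part of the domain, and can one estimator do that well in every part?

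Earlier work answers special cases. Liao et al. (2024) and Lim (2025) obtained consistency up to the boundary by controlling the largest subgradient. For the integrated mean square error (IMSE) of the function values, Balázs et al. (2015) found the minimax rate $n^{-4/(d+4)}$, up to a logarithm, under the least favorable design distribution. Least squares with a Lipschitz bound misses this rate by a power of $n$ when $d\ge5$; see Kur et al. (2024) and Wang (2026). Kur and Putterman (2022) attained it up to logarithms in polynomial time, for a known design density that is bounded above and away from zero.

For a specified design, general theory covers a single linear functional (Donoho (1994)) and the squared error of the fitted values at the design points (Neykov (2023)), with a different estimator for each task. Schmidt-Hieber and Zamolodtchikov (2024) obtained design-dependent local rates in univariate Lipschitz regression. We know of no design-specific result for the integrated error of the subgradient.

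This paper answers the larger question up to logarithmic factors, for Lipschitz $f_*$ and sub-Gaussian errors. The region of interest is described by an arbitrary measure $Q$. It may be the empirical measure of the design, a measure on the boundary, or the distribution of future covariates.

- Theorem 1 determines the Gaussian minimax $L^q(Q)$ risk, up to logarithms, for every design and every $Q$. It covers both the function and its gradient.
- Theorem 2 shows that one modification of (1) attains all of these risks simultaneously, up to logarithms, whatever $\lambda_n$ is. It needs either the noise level or the Lipschitz constant, and it does not use $Q$ or $q$.
- Theorem 3 gives explicit rates for random designs, including singular ones, and rates on the faces of the cube.

The estimator builds on known ideas. Fitting a regular function under bounds on local sums of residuals goes back to Nemirovski (1985); see also Dümbgen (2003) and Davies et al. (2009). Kur and Putterman (2022) imposed constraints on polynomially many simplices, and Lim (2025) minimized the Lipschitz constant under a bound on the squared error.

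The new step is the comparison with the minimax risk. From any two convex functions that the local sums cannot separate, we construct families of convex functions that no estimator can separate. The construction uses a logarithmic Laplace transform, as in Klartag (2006) and the entropic barrier of Bubeck and Eldan (2019). Our covering by ellipsoids is analogous to that of Abdelkader and Mount (2018), and counting cells through primal and dual volumes is an idea of Arya et al. (2012).

Section 2 fixes notation, Section 3 states the results, and Section 4 proves them. Section 5 shows that no choice of $\lambda_n$ gives the same guarantee for (1) itself. Section 6 concludes.

## 2. Notation and Definitions

We write $\|\cdot\|$ for the Euclidean norm, $\preceq$ for the positive semidefinite order, and $\partial f(x)$ for the subdifferential. We set $\nabla^0f=f$ and $\nabla^1f=\nabla f$.

Fix a compact convex set $K\subset\mathbb R^d$ that contains $0$ and has nonempty interior. Let $\mathcal F_L$ be the class of convex $f:\mathbb R^d\to\mathbb R$ with $\partial f(x)\subset LK$ for all $x$. The unit ball gives the $L$-Lipschitz convex functions, and $K=[0,1]^d$ also imposes monotonicity. A convex function on $(0,1)^d$ with subgradients in $LK$ extends to a member of $\mathcal F_L$, namely the supremum of its supporting planes. The class is closed under convex combinations, pairwise maxima, addition of constants, mollification, and locally uniform limits.

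Let $Q$ be a finite Borel measure on $[0,1]^d$ and let $1\le q<\infty$. For convex $f$ and $g$, put

$$\Delta_0(f,g;x)=|f(x)-g(x)|,\qquad \Delta_1(f,g;x)=\max\{\|\xi-\eta\|:\xi\in\partial f(x),\ \eta\in\partial g(x)\},$$

and

$$\rho_k(f,g)=\Big(\int\Delta_k(f,g;x)^q\,dQ(x)\Big)^{1/q},\qquad k=0,1.\tag{2}$$

Thus $\rho_1$ uses the worst choice of subgradients. If $Q$ is the empirical measure $P_n$ of the design and $q=2$, then $\rho_0^2$ and $\rho_1^2$ bound the two IMSEs reported by Lim (2021).

The minimax risk for the design $X_1,\dots,X_n$ is

$$R_k=\inf_T\ \sup_{f\in\mathcal F_L\cap C^\infty}\Big(\mathbb E_f\int\|T(x)-\nabla^kf(x)\|^q\,dQ(x)\Big)^{1/q},\tag{3}$$

where the errors are iid $N(0,\sigma^2)$. The estimator $T$ may use the design, $L$, $\sigma$, $Q$ and $q$. Restricting (3) to smooth $f$ makes the gradient unambiguous and can only lower the benchmark.

Let $\mathcal E$ be the family of sets $\{x:\pi(x)\le0\}$, where $\pi$ is a polynomial of degree at most two. It contains all ellipsoids. With $N(E)=\#\{i:X_i\in E\}$, define

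$$\|v\|_{\mathcal E}=\max_{E\in\mathcal E,\ N(E)\ge1}\ \frac1{\sqrt{N(E)}}\Big|\sum_{i:X_i\in E}v_i\Big|\tag{4}$$

for $v\in\mathbb R^n$. In (4), a function stands for the vector of its values at the design points. The associated modulus of continuity is

$$\omega_k=\sup\{\rho_k(f,g):f,g\in\mathcal F_L,\ \|f-g\|_{\mathcal E}\le\sigma\}.\tag{5}$$

The dependence of $\rho_k$, $R_k$ and $\omega_k$ on $Q$ and $q$ is suppressed.

## 3. Main Results

For $\ell,\tau\ge0$, consider the constraints

$$f_j\ge f_i+\xi_i^T(X_j-X_i),\qquad \xi_i\in\ell K,\qquad \|(Y_i-f_i)_{i\le n}\|_{\mathcal E}\le\tau,\tag{6}$$

for $1\le i,j\le n$. Put $\nu=(d+1)(d+2)/2$ and $\tau_n=\sigma\sqrt{2\log(2n(n+1)^\nu)}$. We select $\ell$ and $\tau$ by one of two rules.

**Rule A** ($\sigma$ known). Take $\tau=\tau_n$ and the smallest $\ell$ for which (6) is feasible. If there is no such $\ell$, return the zero function.

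**Rule B** ($L$ known). Take $\ell=L$ and the smallest $\tau$ for which (6) is feasible.

We then minimize the objective of (1) subject to (6), with any $\lambda_n\ge0$, and set

$$\hat g_n(x)=\max_{1\le i\le n}\{\hat f_i+\hat\xi_i^T(x-X_i)\}.\tag{7}$$

The proofs use only that $(\hat f_i,\hat\xi_i)_{i\le n}$ satisfies (6). The results therefore hold for every measurable choice of a feasible point, and $\lambda_n$ may depend on the data.

**Proposition 1** *The family $\mathcal E$ cuts out at most $(n+1)^\nu$ sets of indices, which can be listed in polynomial time for fixed $d$. The minimum in Rule B is attained, and so is the minimum in Rule A whenever some $\ell$ is feasible. The objective of (1) then has a minimizer subject to (6), which is unique if $\lambda_n>0$.*

*Proof.* Polynomials of degree at most two form a space of dimension $\nu$. Hence $\mathcal E$ has Vapnik–Chervonenkis dimension at most $\nu$, and Sauer's lemma gives the count. To list the sets, add the design points one at a time. Test both extensions of each current set by linear programming, requiring $\pi(X_i)\le0$ inside the set and $\pi(X_i)\ge1$ outside it.

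Equal design points receive equal fitted values, and a small ball isolates each distinct design point. The set of $(\ell,\tau,f,\xi)$ that satisfy (6) with $\ell$ and $\tau$ in compact intervals is therefore compact. The zero solution is feasible for large $\tau$. This proves attainment, and strict convexity gives uniqueness. □

We use the following assumptions.

A1. $n\ge2$, and $X_1,\dots,X_n$ are fixed points of $[0,1]^d$, not necessarily distinct.

A2. The errors are independent, and $\mathbb E e^{s\varepsilon_i}\le e^{s^2\sigma^2/2}$ for all $s\in\mathbb R$, where $\sigma>0$.

A3. $f_*\in\mathcal F_L$, where $L>0$.

**Theorem 1** *Assume A1, and let $L,\sigma>0$. There is a constant $C$, depending only on $d$, such that for all $Q$, all $q$, and $k=0,1$,*

$$\frac{\omega_k}{C(\log n)^{1/q}}\ \le\ R_k\ \le\ C\sqrt{q+\log n}\ \omega_k.$$

**Theorem 2** *Assume A1–A3. There is a constant $C$, depending only on $d$, with the following property. Under either rule, with probability at least $1-1/n$,*

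$$\rho_k(\hat g_n,f_*)\le C(\log n)^{1/2+1/q}R_k\tag{8}$$

*simultaneously for all $Q$, all $q$, and $k=0,1$. Under Rule B we also have*

$$\big(\mathbb E\rho_k(\hat g_n,f_*)^q\big)^{1/q}\le C\sqrt{q+\log n}\,(\log n)^{1/q}R_k.$$

The factor $\sqrt{\log n}$ in (8) cannot be avoided. Let $d\ge2$, let $K$ be the unit ball, and place distinct design points on a sphere. Every vector in $\mathbb R^n$ is then the mean vector of some member of some $\mathcal F_L$. For $q=2$ and a unit mass at any $X_i$, we have $R_0\le\sigma$. However, no estimator of an unrestricted normal mean makes all $n$ coordinate errors $o(\sigma\sqrt{\log n})$ with high probability.

**Theorem 3** *Let $K$ be the unit ball, $q=2$, and $\gamma=(\log n)/n$. Let the $X_i$ be iid from a distribution $P$ on $[0,1]^d$, independently of the errors, and assume A2–A3. Under either rule, the following hold with probability at least $1-2/n$.*

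*(a) For every $P$, and for $Q=P$ or $Q=P_n$,*
$$\rho_0(\hat g_n,f_*)^2\le C\gamma^{4/(d+4)}.$$

*(b) If every member of $\mathcal F_L$ is differentiable $P$-almost everywhere, then $\rho_1(\hat g_n,f_*)\le a_n$ for $Q=P$, where $a_n\to0$ is a sequence that does not depend on $f_*$.*

*(c) If $0<\alpha\le1$ and every ball of radius $s$ has $P$-measure at most $\kappa s^{d-1+\alpha}$, then for $Q=P$ or $Q=P_n$,*
$$\rho_1(\hat g_n,f_*)^2\le C\gamma^{2\alpha/(d+3+2\alpha)}.$$

*(d) If $P$ has a density that is at least $\kappa>0$ on the cube, and $Q$ is uniform on a face of dimension $m<d$, then*
$$\rho_0(\hat g_n,f_*)^2\le C\gamma^{4/(2d-m+4)}.$$

*The constants depend only on $d,L,\sigma$ and, where they appear, $\alpha$ and $\kappa$.*

*Conversely, let the errors be normal. If the condition in (b) fails, then $R_1$ for $Q=P$ exceeds a positive number that does not depend on $n$ or on the design. The exponents in (c) and (d) cannot be improved by any estimator under the stated hypotheses.*

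Every bounded density satisfies (c) with $\alpha=1$, whatever its support.

## 4. Proofs of the Main Results

In Sections 4.1 and 4.2, the positive constants $c$ and $C$ depend only on $d$ and may change from line to line.

### 4.1 Proof of Theorem 1

Steps 1–7 prove the lower bound, and Step 8 proves the upper bound.

**Step 1:** We record a form of Assouad's lemma. Let $f_\theta$, $\theta\in\{0,1\}^J$, be finitely many smooth regression functions, and let $A_j$, $j\in J$, be disjoint Borel sets. Whenever $\theta$ and $\theta'$ differ only in coordinate $j$, suppose that the Kullback–Leibler divergence between the laws of the data is at most $1/2$, and that $\|\nabla^kf_\theta-\nabla^kf_{\theta'}\|\ge b_j(\cdot)$ on $A_j$. Then every $T$ satisfies

$$\max_\theta\mathbb E_\theta\int\|T-\nabla^kf_\theta\|^q\,dQ\ \ge\ \frac12\sum_{j\in J}\int_{A_j}(b_j/2)^q\,dQ.\tag{9}$$

Indeed, the losses on $A_j$ under $\theta$ and $\theta'$ add up to at least $2\int_{A_j}(b_j/2)^qdQ$. By Pinsker's inequality, the two laws are within total variation distance $1/2$. Averaging over $\theta$ and summing over $j$ gives (9).

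**Step 2:** Fix $f,g\in\mathcal F_L$ and $t>0$. We construct a smooth convex function adapted to this pair. Let $h(x)=\max_{p\in LK}p^Tx$, and put

$$F=\frac{f+g+\max(f,g)+h}{4t},\qquad M=\frac{LK}{t}.$$

The conjugate $F^*(p)=\sup_y\{p^Ty-F(y)\}$ is bounded below and is infinite outside $M$. It is finite on $\partial F(0)$, which has nonempty interior because $\partial h(0)=LK$. Hence

$$\Phi(x)=\log\int e^{p^Tx-F^*(p)}\,dp$$

is finite and smooth. Let

$$D_x(p)=F(x)+F^*(p)-p^Tx=\sup_y\{F(x)+p^T(y-x)-F(y)\}.$$

This function is nonnegative and vanishes on $\partial F(x)$. The log-concave density $\mu_x$ proportional to $e^{-D_x}$ has mean $\nabla\Phi(x)$ and positive definite covariance $H(x)=\nabla^2\Phi(x)$. Write

$$\|v\|_x=(v^TH(x)v)^{1/2},\qquad \|p\|_x^*=(p^TH(x)^{-1}p)^{1/2}.$$

We claim that there is $A\ge1$, depending only on $d$, such that

$$\|p-\nabla\Phi(x)\|_x^*\le A(1+D_x(p))\quad\text{for all }p,\tag{10}$$

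$$\|p-\nabla\Phi(x)\|_x^*\le1/A\ \Longrightarrow\ p\in M,\tag{11}$$

$$\|y-x\|_x\le1/A\ \Longrightarrow\ \tfrac12H(x)\preceq H(y)\preceq2H(x).\tag{12}$$

We use the following result of Kim and Samworth (2016, Theorem 5(a) of the arXiv version). There are $a,b>0$, depending only on $d$, such that every upper semicontinuous log-concave density $\varphi$ with mean zero and identity covariance satisfies $\varphi(z)\le e^{b-a\|z\|}$. Apply it to the density $\varphi$ of $z=H(x)^{-1/2}(p-\nabla\Phi(x))$ under $\mu_x$.

The ball of radius $\sqrt{2d}$ has probability at least $1/2$, so $\max\varphi\ge c$. Since $\varphi(z)=e^{-D_x(p)}\max\varphi$, the envelope gives (10).

For a unit vector $v$, the variable $W=v^Tz$ has mean zero, variance one, and $\mathbb E|W|^3\le C$. By the Cauchy–Schwarz inequality,

$$\mathbb E\max(W,0)=\tfrac12\mathbb E|W|\ge\frac{1}{2\mathbb E|W|^3}\ge c.$$

The support function of the compact convex set $H(x)^{-1/2}(M-\nabla\Phi(x))$ is thus at least $c$ in every unit direction. This gives (11).

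Under $\mu_y$, the density of the same variable $z$ is proportional to $e^{\beta^Tz}\varphi(z)$, where $\beta=H(x)^{1/2}(y-x)$. If $\|\beta\|\le a/2$, then $|e^{\beta^Tz}-1|\le\|\beta\|\|z\|e^{a\|z\|/2}$. By the envelope, multiplying $\varphi$ by $e^{\beta^Tz}$ changes its moments of order at most two by at most $C\|\beta\|$. For small $\|\beta\|$, the covariance $H(x)^{-1/2}H(y)H(x)^{-1/2}$ is therefore within $C\|\beta\|$ of the identity. This gives (12).

**Step 3:** Put $u=g-f$ and $r=1/(72A)$. We show that if $|u(x)|\le2t$, then

$$\|\eta-\xi\|_x^*\le10At\quad\text{for all }\xi\in\partial f(x),\ \eta\in\partial g(x),\tag{13}$$

$$|u(y)-u(x)|\le t/2\quad\text{whenever }\|y-x\|_x\le2r.\tag{14}$$

By symmetry, suppose that $f(x)\ge g(x)$. Take $\zeta\in\partial h(x)$. Then $\xi$ is a subgradient of $\max(f,g)$ at $x$, so $p_0=(2\xi+\eta+\zeta)/(4t)$ satisfies $D_x(p_0)=0$. Moreover, for all $y$,

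$$\max(f,g)(y)\ge g(y)\ge\max(f,g)(x)-2t+\eta^T(y-x).$$

Hence $p_1=p_0+(\eta-\xi)/(4t)$ satisfies $D_x(p_1)\le1/2$. Applying (10) to $p_0$ and $p_1$ gives (13).

Now let $s=\|y-x\|_x\le2r$, so that $As\le1$. Since $F=F^{**}$, (10) gives

$$\begin{aligned}F(y)-F(x)-p_0^T(y-x)&=\sup_p\{(p-p_0)^T(y-x)-D_x(p)\}\\&\le\sup_p\{As(2+D_x(p))-D_x(p)\}\le2As,\end{aligned}$$

where $p$ ranges over the set on which $F^*$ is finite. Multiplied by $4t$, the left side is a sum of four nonnegative remainders, one for each term of $F$. Both $f(y)-f(x)-\xi^T(y-x)$ and $g(y)-g(x)-\eta^T(y-x)$ therefore lie in $[0,8Ast]$. Together with (13), this yields $|u(y)-u(x)|\le18Ast\le t/2$.

**Step 4:** Let $S\subset[0,1]^d$ be a Borel set on which $|u|\le2t$. For $x_j\in S$, define the ellipsoids

$$E_j=\{y:\|y-x_j\|_{x_j}\le r\},\qquad E_j'=\{y:\|y-x_j\|_{x_j}\le2r\}.$$

Choose $x_1,x_2,\dots$ in $S$ successively, each outside the earlier $E_j$, until $S$ is covered. The process ends because $H$ is bounded on the cube, so the points are uniformly separated.

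Fix $j$ and consider the indices $i$ for which $E_i'$ meets $E_j'$. Applying (12) at a common point shows that $\|\cdot\|_{x_i}$ and $\|\cdot\|_{x_j}$ agree within a factor of two. In the norm $\|\cdot\|_{x_j}$, these $x_i$ thus lie within $6r$ of $x_j$ and are more than $r/2$ apart. By comparing volumes, there are at most $25^d$ of them, including $x_j$. Greedy coloring therefore splits the $E_j'$ into at most $25^d$ families of pairwise disjoint sets.

Let $w_j^{-2}$ be the largest eigenvalue of $H(x_j)$, and let $e_j$ be a corresponding unit eigenvector. By the assumption on $S$, (12) and (13),

$$\Delta_k(f,g;x)\le Ctw_j^{-k}\qquad\text{for }x\in S\cap E_j,\ k=0,1.\tag{15}$$

**Step 5:** We prove the implication

$$N(E_j')\le4\sigma^2/t^2\ \text{ for all }j\quad\Longrightarrow\quad\int_S\Delta_k(f,g;x)^q\,dQ\le(CR_k)^q.\tag{16}$$

Fix a smooth function $\chi$ that equals one near $\{\|z\|\le r\}$ and has support in $\{\|z\|<2r\}$. Define

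$$\phi_j(y)=\chi(z)(e_j^Tz)^k,\qquad z=H(x_j)^{1/2}(y-x_j).$$

This function is supported in $E_j'$, and $\|\nabla^k\phi_j\|=w_j^{-k}$ on $E_j$. By (12), for all $y$,

$$|\phi_j(y)|\le C,\qquad\|\nabla\phi_j(y)\|_y^*\le C,\qquad-CH(y)\preceq\nabla^2\phi_j(y)\preceq CH(y).$$

Let $J$ index one of the disjoint families from Step 4, and set

$$f_\theta=t\Big(\Phi+c_0\sum_{j\in J}\theta_j\phi_j\Big),\qquad\theta\in\{0,1\}^J.$$

For sufficiently small $c_0=c_0(d)$, the Hessian of $f_\theta$ is positive semidefinite, and (11) gives $\nabla f_\theta\in tM=LK$. Thus $f_\theta\in\mathcal F_L\cap C^\infty$.

Changing $\theta_j$ gives a Kullback–Leibler divergence of at most $Cc_0^2t^2N(E_j')/\sigma^2$, which is at most $1/2$ for small $c_0$. By (9),

$$R_k^q\ge\frac12\sum_{j\in J}\big(c_0tw_j^{-k}/2\big)^qQ(E_j).$$

Summing over the families and using (15) proves (16).

**Step 6:** Suppose now that $\|u\|_{\mathcal E}\le\sigma$. Put $t_0=\sigma/\sqrt n$ and $t_l=2^lt_0$, and divide the cube into the sets

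$$S_0=\{|u|\le2t_0\},\qquad S_l=\{t_l<|u|\le2t_l\},\quad l\ge1.\tag{17}$$

Apply Steps 2–4 to each $S_l$ with $t=t_l$.

For $l=0$, we have $N(E_j')\le n=\sigma^2/t_0^2$. For $l\ge1$, (14) shows that $u$ has constant sign and $|u|\ge t_l/2$ on $E_j'$. Hence $N(E_j')t_l/2\le\sigma\sqrt{N(E_j')}$. In both cases (16) applies. At most $C\log n$ of the sets $S_l$ meet $\{|u|\le2\sigma\}$, so

$$\int_{\{|u|\le2\sigma\}}\Delta_k(f,g;x)^q\,dQ\le(\log n)(CR_k)^q.\tag{18}$$

When $g=f$, only $S_0$ is nonempty. We therefore also obtain

$$\rho_1(f,f)\le CR_1\qquad\text{for every }f\in\mathcal F_L.\tag{19}$$

**Step 7:** It remains to treat the open set $U=\{u>2\sigma\}$, since $\{u<-2\sigma\}$ is symmetric. Taking small balls in (4) shows that $|u(X_i)|\le\sigma$ for all $i$. The function $\tilde g=\max(f,g-\sigma)\in\mathcal F_L$ therefore equals $f$ at every design point. It equals $g-\sigma$ on $U$.

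Let $f_\delta$ and $\tilde g_\delta$ be mollifications of $f$ and $\tilde g$ at scale $\delta$. They converge uniformly, so the divergence between the corresponding laws tends to zero. For small $\delta$, (9) with a single index gives $\rho_k(f_\delta,\tilde g_\delta)\le4R_k$.

Fix $x\in U$. Then $\tilde g_\delta(x)-f_\delta(x)\to u(x)-\sigma\ge u(x)/2$. Passing to the limit in the subgradient inequality shows that all limit points of $\nabla f_\delta(x)$ lie in $\partial f(x)$. Likewise, those of $\nabla\tilde g_\delta(x)$ lie in $\partial\tilde g(x)=\partial g(x)$. Hence

$$\Delta_1(f,g;x)\le\liminf_{\delta\to0}\|\nabla f_\delta(x)-\nabla\tilde g_\delta(x)\|+\Delta_1(f,f;x)+\Delta_1(g,g;x).$$

Fatou's lemma and (19) now give $\int_U\Delta_k(f,g;x)^qdQ\le(CR_k)^q$ for $k=0,1$. Combining this with (18) and taking the supremum over $f$ and $g$ yields $\omega_k\le C(\log n)^{1/q}R_k$.

**Step 8:** For arbitrary $f,g\in\mathcal F_L$, let $s=\max(1,\|g-f\|_{\mathcal E}/\sigma)$ and $g_s=(1-1/s)f+g/s$. The pair $(f,g_s)$ is admissible in (5). If $\xi\in\partial f(x)$ and $\eta\in\partial g(x)$, then $\xi+(\eta-\xi)/s\in\partial g_s(x)$. Thus $\Delta_k(f,g;x)\le s\Delta_k(f,g_s;x)$ for $k=0,1$, and

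$$\rho_k(f,g)\le\max(1,\|g-f\|_{\mathcal E}/\sigma)\,\omega_k.\tag{20}$$

Under A2, Proposition 1 and a union bound give

$$\mathbb P(\|\varepsilon\|_{\mathcal E}>\tau_n+\sigma z)\le n^{-1}e^{-z^2/2},\qquad z\ge0.\tag{21}$$

Under A3, the values and subgradients of $f_*$ satisfy (6) with $\ell=L$ and $\tau=\|\varepsilon\|_{\mathcal E}$. Rule B therefore gives $\hat g_n\in\mathcal F_L$ and $\|\hat g_n-f_*\|_{\mathcal E}\le2\|\varepsilon\|_{\mathcal E}$. By (20) and (21),

$$\big(\mathbb E\rho_k(\hat g_n,f_*)^q\big)^{1/q}\le C\sqrt{q+\log n}\ \omega_k.\tag{22}$$

Taking $T$ in (3) to be $\hat g_n$ or one of its subgradients proves the upper bound. □

### 4.2 Proof of Theorem 2

By (21), the event $\|\varepsilon\|_{\mathcal E}\le\tau_n$ has probability at least $1-1/n$. On this event, $f_*$ satisfies (6) with $\ell=L$ and $\tau=\tau_n$. Both rules therefore select $\ell\le L$ and $\tau\le\tau_n$. Since $0\in K$, we have $\ell K\subset LK$, and so

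$$\hat g_n\in\mathcal F_L,\qquad\|\hat g_n-f_*\|_{\mathcal E}\le2\tau_n.\tag{23}$$

The event does not depend on $Q$, $q$, $k$ or $\lambda_n$. Inequality (8) follows from (20), (23) and Theorem 1. The bound in expectation follows from (22) and Theorem 1. □

### 4.3 Proof of Theorem 3

Constants may now depend on the parameters listed in the theorem.

**Step 1:** We use the relative deviation inequalities of Vapnik and Chervonenkis; see Theorem 5.1 of Boucheron et al. (2005). They imply that, with probability at least $1-1/n$,

$$P(E)\le2P_n(E)+C\gamma,\qquad P_n(E)\le2P(E)+C\gamma\qquad\text{for all }E\in\mathcal E.\tag{24}$$

Work on the event where (23) and (24) hold, and put $u=\hat g_n-f_*$. The average of $u$ over the design is at most $2\tau_n/\sqrt n$ in absolute value, and $u$ is $2L$-Lipschitz. Hence $|u|\le C$ on the cube, and only levels $t\le C$ will occur. If $u\ge t/4$ throughout an ellipsoid $E$, or $u\le-t/4$ throughout $E$, then (23) and (24) give

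$$P_n(E)+P(E)\le C\gamma/t^2.\tag{25}$$

**Step 2:** Apply Steps 2–4 of Section 4.1 to $f_*$ and $\hat g_n$ at a level $t\le C$. Let $v_j$ be the volume of $E_j$, and put $\delta_j=t/w_j$. Since $H$ is the covariance of a distribution on $M$, we have $\delta_j\le L$.

We first check that the ellipsoids lie in a fixed bounded cube $V$. Take $x=x_j$, with $p_0$ and $\zeta$ as in Step 3 of Section 4.1. For $\|v\|\le L$,

$$D_x\big(p_0+(v-\zeta)/(4t)\big)\le\frac{h(x)-v^Tx}{4t}\le\frac{L\sqrt d}{2t}.$$

By (10), $\|v-\zeta\|_x^*\le C$. Applying this to $v$ and $-v$ gives $H(x_j)\succeq cI$, as required.

The ellipsoids have bounded overlap, and $v_j$ is a constant multiple of $\det H(x_j)^{-1/2}$. By (12),

$$\sum_jv_j\le C,\qquad\sum_j\frac1{v_j}\le C\int\det H\le Ct^{-d},\qquad\sum_j\delta_j^2v_j\le Ct^2\int_V\operatorname{tr}H\le Ct.\tag{26}$$

The second bound holds because $\nabla\Phi$ maps $\mathbb R^d$ injectively into $M$. The third follows by integrating each second partial derivative along its coordinate direction and using $\|\nabla\Phi\|\le L/t$. The Cauchy–Schwarz inequality now gives

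$$\#\{j\}\le Ct^{-d/2},\qquad\sum_j\delta_j^2\le L\sum_j\delta_j\le Ct^{-(d-1)/2}.\tag{27}$$

**Step 3:** We prove (a). Use the partition (17), now with $t_0=\gamma^{2/(d+4)}$. For $l\ge1$, (14), (25) and (27) give $Q(S_l)\le C\gamma t_l^{-2-d/2}$. Therefore

$$\int u^2\,dQ\le4t_0^2+C\gamma\sum_{l\ge1}t_l^{-d/2}\le C\gamma^{4/(d+4)}.$$

**Step 4:** We prove (b). By (a), it suffices to show that $\rho_0(f_i,g_i)\to0$ implies $\rho_1(f_i,g_i)\to0$ for sequences in $\mathcal F_L$, with $Q=P$. Subtract $f_i(0)$ from both functions. Every subsequence then has a further subsequence that converges locally uniformly to some $f,g\in\mathcal F_L$ with $f=g$ $P$-almost everywhere.

At $P$-almost every $x$, we have $f(x)=g(x)$, and $\max(f,g)$ is differentiable. At such a point, $\partial f(x)$ and $\partial g(x)$ are the same singleton. Hence $\Delta_1(f_i,g_i;x)\to0$ along the subsequence, and dominated convergence proves (b).

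If the condition in (b) fails, then $\rho_1(f,f)>0$ for some $f\in\mathcal F_L$. The converse statement follows from (19).

**Step 5:** We prove (c). The shortest semiaxis of $E_j$ is $rw_j$, so $E_j$ is covered by at most $Cv_j/w_j^d$ balls of radius $w_j$. Since $w_j\ge t/L$,

$$P(E_j)\le Cv_jw_j^{\alpha-1}\le Cv_jt^{\alpha-1}.$$

By (24), (26) and (27), for $Q=P$ or $Q=P_n$,

$$\sum_j\delta_j^2Q(E_j)\le Ct^\alpha+C\gamma t^{-(d-1)/2}.$$

Use this bound on $S_0$, and use (25) and (27) on the other sets in (17). By (15),

$$\rho_1(\hat g_n,f_*)^2\le Ct_0^\alpha+C\gamma\sum_{l\ge0}t_l^{-(d+3)/2}.$$

The choice $t_0=\gamma^{2/(d+3+2\alpha)}$ proves (c).

**Step 6:** We prove (d). By symmetry, take the face $[0,1]^m\times\{0\}$. Apply the covering argument in $\mathbb R^m$ to the restrictions of $f_*$ and $\hat g_n$. At level $t=t_l$, $l\ge1$, it produces at most $Ct^{-m/2}$ ellipsoids. When $m=0$, use the single point.

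Extend each $E_j'$ to an ellipsoid in $\mathbb R^d$ by adding semiaxes of length $t/(8L)$ in the remaining directions. On this ellipsoid, $u$ has constant sign and $|u|\ge t/4$. It contains $E_j\times[0,ct]^{d-m}$, so its $P$-measure is at least $cQ(E_j)t^{d-m}$. By (25), $Q(E_j)\le C\gamma t^{m-d-2}$. Thus

$$\int u^2\,dQ\le4t_0^2+C\gamma\sum_{l\ge1}t_l^{-(d-m/2)}.$$

The choice $t_0=\gamma^{2/(2d-m+4)}$ proves (d).

**Step 7:** It remains to show that the exponents in (c) and (d) are sharp. Write $x^{(i)}$ for the coordinates of $x$. Fix a smooth convex $\psi:\mathbb R\to\mathbb R$ that vanishes on $(-\infty,0]$, has bounded derivative, and satisfies $\psi',\psi''\ge1$ on $[1,3]$.

For $t\le1$ and $m<d$, place $\lfloor t^{-1/2}\rfloor^m$ disjoint open cubes of side $\sqrt t$ in $[0,1]^m$. On cube $j$, choose a smooth bump $0\le\phi_j\le c_1\le1$ that equals $c_1$ on the concentric cube of half the side. For a small constant $c_1$, rescaling a fixed bump ensures that $t\|\nabla^2\phi_j\|\sup\psi'\le1$. When $m=0$, use the single constant $\phi_1=c_1$. Define

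$$f_\theta(x)=c_2\Big[\sum_{i\le m}\psi(1+x^{(i)})+t\,\psi\Big(2-\frac1t\sum_{i>m}x^{(i)}+\sum_j\theta_j\phi_j(x^{(1)},\dots,x^{(m)})\Big)\Big].$$

The Hessian of the first sum dominates the only indefinite term, $t\psi'\sum_j\theta_j\nabla^2\phi_j$. The gradient of the bracket is bounded uniformly in $t$. Hence $f_\theta\in\mathcal F_L$ for small $c_2$.

Within $[0,1]^d$, changing $\theta_j$ affects only the points above cube $j$ with $\sum_{i>m}x^{(i)}\le3t$, and it changes $f_\theta$ there by at most $Cc_2t$. Above the smaller cube, where $\sum_{i>m}x^{(i)}\le t$, it changes $f_\theta$ by at least $c_1c_2t$ and the last partial derivative by at least $c_1c_2$.

For (c), let $P$ have density $\alpha(x^{(d)})^{\alpha-1}$, which satisfies the hypothesis. Take $m=d-1$ and $t=n^{-2/(d+3+2\alpha)}$. The divergence between neighboring joint laws of the $(X_i,Y_i)$ is at most $Cc_2^2nt^{2+(d-1)/2+\alpha}\le1/2$. By (9), every estimator of the gradient has worst-case squared $L^2(P)$ risk at least $ct^\alpha$.

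For (d), let $P$ be uniform and take $t=n^{-2/(2d-m+4)}$. The divergence is at most $Cc_2^2nt^{2+d-m/2}\le1/2$. By (9), the worst-case squared risk on the face is at least $ct^2$. □

## 5. An Example without the Added Constraints

We show that tuning alone cannot give (1) the guarantee of Theorem 2.

Let $d=1$, $K=[-1,1]$, $L=1$ and $f_*(x)=x$, with standard normal errors. Let $n=2N+1$ and $w=N^{-1/4}\le1/4$. Place $N$ design points at $w$, another $N$ at $2w$, and the last one at $3w$.

The three sample means have expected IMSE $3/n$, so $R_0^2\le3/n$ for $Q=P_n$ and $q=2$. By Theorem 2 and (23), with probability at least $1-1/n$, our estimator has IMSE at most $C(\log n)^2/n$ and all of its subgradients lie in $[-1,1]$.

**Proposition 2** *For large $N$, with probability at least $0.15$, the following holds for all $\lambda_n\ge0$ at once. Every solution to (1) satisfies*

$$\frac1n\sum_{i=1}^n(\hat f_i-f_*(X_i))^2\ge\frac1{192\sqrt N}\qquad\text{or}\qquad\hat\xi_n\ge\frac34N^{1/4}.$$

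*Proof.* Let $\bar Y_1$ and $\bar Y_2$ be the sample means at $w$ and $2w$. Work on the event where $|\bar Y_1-w|\le w/8$ and $\varepsilon_n\ge1$. Its probability tends to $\mathbb P(\varepsilon_n\ge1)>0.15$.

Let $a,b,c$ be the three fitted values, and suppose that the first alternative fails. Then $|a-w|\le w/8$ and $|b-2w|\le w/8$, so $3w/4\le b-a\le c-b$. In the region $0<b-a\le c-b$, the smallest feasible subgradients are $0$, $(b-a)/w$ and $(c-b)/w$. With $\mu=\lambda_n/w^2$, the objective multiplied by $n$ equals a constant plus

$$N(\bar Y_1-a)^2+N(\bar Y_2-b)^2+(Y_n-c)^2+\mu\{N(b-a)^2+(c-b)^2\}.$$

A small increase in $a$ or in $c$ preserves feasibility. Optimality therefore gives

$$a-\bar Y_1\ge\mu(b-a),\qquad\mu(c-b)\ge Y_n-c.$$

The first inequality implies $\mu\le1/3$. The second then implies $\frac43(c-b)\ge Y_n-b\ge1$. Hence $\hat\xi_n\ge(c-b)/w\ge3/(4w)$. □

## 6. Conclusions

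For Lipschitz convex functions, local sums over ellipsoids determine the Gaussian minimax risk up to logarithms, under every design and every $L^q(Q)$ loss. Adding the corresponding constraints and a bound on the subgradients to penalized convex regression gives one estimator that nearly attains all of these risks, for the function and its subgradient, with any smoothing constant.

Our assumptions are stronger than those of Lim (2021) in two respects: the errors are sub-Gaussian and the subgradients are bounded. A second moment bound on the subgradient would not permit a uniform rate for its squared error. Under the uniform design, the function $\max(x^{(1)}-1+w,0)/\sqrt w$ has mean squared gradient one, yet for each $n$ it becomes indistinguishable from zero as $w\to0$.

The program has $n^{O(d^2)}$ constraints, and we make no claim about its practical running time. Two questions remain open: whether a much smaller family of sets suffices, and whether another estimator can avoid the factor $(\log n)^{1/q}$ in Theorem 2.
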